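# Instrumental Variables Forests with Weak Instruments: Valid Inference and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for a heterogeneous treatment effect $\tau(x)$ that remain valid however weak the instrument is. The instrument is randomized, outcomes are bounded, the density of the $d$ features lies between known bounds, and $\tau$ is Lipschitz with a known constant. The first stage may vanish or change sign. We show how to turn any forest grown on a separate sample into a confidence interval with finite-sample coverage, without undersmoothing. At every interior point of the model, we determine up to logarithmic factors the shortest length that a valid confidence set can have. Our interval attains that length for suitable inputs, which depend on the first stage. A second, data-driven interval is minimax optimal up to logarithmic factors, simultaneously over classes indexed by the strength of the first stage and the scale on which its sign changes. For a constant first stage, robustness to weak instruments costs at most logarithmic factors when $d\le4$, and can cost a power of $n$ when $d>4$, even if the first stage is known to be Lipschitz.

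## 1. Introduction

The leading application of the generalized random forests of Athey, Tibshirani and Wager (2019) is instrumental variables regression. Given features $X\in[0,1]^d$, an instrument $Z$, a treatment $W$ and an outcome $Y$, the target $\tau$ satisfies
$$\operatorname{Cov}(Z,Y\mid X=y)=\pi(y)\,\tau(y),\qquad \pi(y):=\operatorname{Cov}(Z,W\mid X=y).\tag{1}$$
A forest assigns weights to observations near a test point $x$, and a weighted version of (1) is solved for $\tau(x)$. The accompanying confidence intervals are justified for a fixed distribution with $\pi(x)\ne0$. They require undersmoothing, which that paper lists, together with edge effects, as an open issue.

In applications the first stage $\pi$ is often small. In the Angrist and Evans (1998) data analyzed in that paper, the overall covariance of $Z$ and $W$ is $0.016$, and a forest uses only part of the sample at each $x$. Nor is it clear that the instrument moves every group in the same direction (de Chaisemartin, 2017). This paper asks what can be said about $\tau(x)$ when neither the size nor the sign of $\pi$ is taken on trust.

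For a constant effect, the answer is to invert the test of Anderson and Rubin (1949). With one instrument, this is valid at every strength and loses nothing asymptotically when the instrument is strong. Local estimation is different. With weights $a(\cdot)$, the moment condition evaluated at the true $\tau(x)$ has bias
$$\mathbb E\big[a(X)\,\pi(X)\,\{\tau(X)-\tau(x)\}\big].\tag{2}$$
A weak instrument calls for a wide neighborhood, which is safe if $|\pi|$ is small throughout it. But a first stage that looks small may be large and rapidly oscillating, and its oscillations may line up with those of $\tau$. A valid procedure must either rule this out from the data or allow for it.

We bound (2) using pairs of observations that share a node, at every depth of a tree. This leads to three results.

1. Any weights computed from a separate sample yield an interval with finite-sample coverage, for every first stage and every $x$, including boundary points (Theorem 2).
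2. At every interior point of the model, an explicit functional of $|\pi|$ gives the shortest length of any valid confidence set, up to logarithmic factors. Our interval attains it with inputs that depend on $\pi$ (Theorem 3).
3. A data-driven interval is minimax optimal, up to logarithmic factors, over a two-parameter family of first-stage classes (Theorem 4).

All three assume a randomized instrument, bounded outcomes, and known bounds on the feature density and on the Lipschitz constant of $\tau$.

As an illustration, require coverage over all 1-Lipschitz first stages, and suppose that in truth $\pi\equiv\kappa$ and $\tau\equiv0$. Up to logarithmic factors, the optimal length is
$$\min\Big\{1,\ (n\kappa^2)^{-1/(d+2)}+(n^4\kappa^{d+4})^{-1/(3d+4)}\Big\}.$$
The first term in the sum is the minimax estimation error for a one-signed first stage of size $\kappa$. The second is the price of robustness, and it matters only when $d>4$. In that case, if $n^{-1/2}\ll\kappa\lesssim n^{-4/(d+4)}$, the effect can be estimated consistently, but no valid confidence set shrinks.

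### 1.1 Related Work

The failure of Wald intervals under weak identification is classical (Dufour, 1997; Staiger and Stock, 1997). Recent work that allows for heterogeneous effects with weak or learned instruments targets a scalar weighted average (Vestre, 2026; Yu, 2026). The guarantees for $\tau(x)$ in Athey, Tibshirani and Wager (2019) and Syrgkanis et al. (2019) require a first stage that stays away from zero.

The closest method is the bias-aware Anderson–Rubin set of Noack and Rothe (2024) for fuzzy regression discontinuity designs, which builds on Donoho (1994) and Armstrong and Kolesár (2018). It bounds the bias using smoothness assumptions alone. In the illustration above, such a bound on a window of side $b$ gives a test threshold of order at least $b^2+(nb^d)^{-1/2}$. The resulting set shrinks only if $\kappa\gg n^{-2/(d+4)}$. Estimating the bound weakens this requirement by a power of $n$ in every dimension.

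Our data-driven interval uses the jackknife idea of Angrist, Imbens and Krueger (1999). One of the three terms in its length is a local analogue of the many-instrument threshold of Mikusheva and Sun (2022).

We also borrow several tools. Confidence sets based on estimated squared norms appear in Robins and van der Vaart (2006). Our tree decomposition is the dyadic bound for Wasserstein distances (e.g., Weed and Bach, 2019), and our cell weights follow the identity test of Valiant and Valiant (2017). The lower bounds use random signs, as in Ingster and Suslina (2003). The device of hiding a shift in the product of two oscillating functions is used by Robins et al. (2009) and Kennedy et al. (2024). There, the functions are a propensity score and an outcome regression, and they obstruct estimation. Here the propensity is known, one of the two functions is the target itself, and they obstruct inference at distributions where estimation is easy.

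## 2. Forest-Based Confidence Sets

### 2.1 Setup

We observe $n$ independent copies of $(X,Z,W,Y)$, with $Z,W\in\{0,1\}$ and $|Y|\le1$. Fix $x\in[0,1]^d$, $\delta,\eta\in(0,1/8]$ and $\beta\in[0,1]$. Distances $|y-y'|$ are in the maximum norm, and $\|\cdot\|$ is the norm of $L^2([0,1]^d,dy)$.

**Assumption 1** (Design). The density of $X$ lies in $[1/\bar f,\bar f]$ for a known $\bar f$. The propensity $e(y)=\mathbb P[Z=1\mid X=y]$ is known and lies in $[\eta,1-\eta]$.

**Assumption 2** (Lipschitz effect). Equation (1) holds with $|\tau|\le1$ and $|\tau(y)-\tau(y')|\le|y-y'|$.

**Assumption 3** (First stage). We have $|\pi(y)-\pi(y')|\le|y-y'|^\beta$ for $y\neq y'$.

Since $|\pi|\le1/4$, Assumption 3 is vacuous when $\beta=0$. The case $\beta=1$ corresponds to the smoothness used by Athey, Tibshirani and Wager (2019).

Let $\mathcal M_\beta$ be the set of pairs $(P,\tau)$ that satisfy these assumptions. We use pairs because $\tau$ need not be identified. A confidence set $\mathcal C$ is *valid on $\mathcal M_\beta$* if $P[\tau(x)\in\mathcal C]\ge1-\delta$ for all such pairs. Its length at $P$ is its median diameter,
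$$\operatorname{len}_P(\mathcal C)=\inf\{t:P[\operatorname{diam}\mathcal C\le t]\ge1/2\}.$$

Throughout, we write
$$U=(Z-e(X))W,\qquad V=(Z-e(X))Y,\qquad \sigma=8\bar f/n,\qquad J=\lceil2\log_2n\rceil .$$
Then $\mathbb E[U\mid X]=\pi(X)$ and $\mathbb E[V\mid X]=\pi(X)\tau(X)$. Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Constants in $\lesssim$ depend only on $(d,\bar f,\eta,\delta,\beta)$. Rate statements hold for $n$ larger than such a constant, and coverage statements hold for all $n\ge2$.

### 2.2 Certifying the Bias of a Forest

Our basic tool measures the size of a regression function from pairs of observations.

**Lemma 1.** *Let $\phi_c$ be finitely many functions with disjoint supports and $\|\phi_c\|=1$, and let $\lambda_c\ge0$ satisfy $\sum\lambda_c^2=1$. For functions $A,A'$ of one observation, bounded by 2, put*
$$\widehat S(A,A')=\frac1{n(n-1)}\sum_{i\ne i'}\sum_c\lambda_c\phi_c(X_i)\phi_c(X_{i'})A_iA'_{i'}.$$
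*Its mean is $S(A,A')=\sum_c\lambda_c\mathbb E[\phi_cA]\,\mathbb E[\phi_cA']$, and*
$$\operatorname{Var}\widehat S(A,A')\le\sigma\big(\max_c\lambda_c\big)\{S(A,A)+S(A',A')\}+\sigma^2.\tag{3}$$
*If $A=A'$ and $z\ge1$, then with probability at least $1-z^{-2}$,*
$$S\le 2\widehat S+4z^2\sigma\le3S+8z^2\sigma.\tag{4}$$

The procedure takes three inputs, all independent of the sample: a weight function $a\in L^2$, a working first stage $\tilde\pi$ with $|\tilde\pi|\le1/4$, and a depth $K$. For instance, we may grow an instrumental variables forest on other data, and let $a$ be the average over trees of $1_L/\operatorname{vol}(L)$, where $L$ is the leaf containing $x$. A regression forest can supply $\tilde\pi$.

For a dyadic cube $c$, let $x_c$ be the coordinatewise projection of $x$ onto its closure. If $c\in\mathcal D_j$ has parent $c'$, put $\omega_c=|x_c-x_{c'}|$, so that $\omega_c\le2^{-j}$.

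> **Algorithm 1** (Certified forest interval). Set $z^2=(K+2)/\delta$.
>
> 1. For $j=1,\dots,K$ and $c\in\mathcal D_j$, let $v_c=\omega_c\|a1_c\|$ and $N_j=(\sum_{c\in\mathcal D_j}v_c^{4/3})^{3/4}$.
> 2. Using the cubes of $\mathcal D_j$ with $v_c>0$, compute $\widehat S_j=\widehat S(U-\tilde\pi,U-\tilde\pi)$ with $\phi_c=a1_c/\|a1_c\|$ and $\lambda_c=(v_c/N_j)^{2/3}$.
> 3. Form the bias bound
> $$\widehat H=\bar f\int|a(y)|\big\{|\tilde\pi(y)|\,|y-x|+2^{-K}\big\}dy+\sum_{j=1}^KN_j\,(2\widehat S_j+4z^2\sigma)_+^{1/2}.$$
> 4. With $\widehat T=z\sqrt\sigma\,\|a\|+\widehat H$, output
> $$\mathcal C=\Big\{t\in[-1,1]:\Big|\frac1n\sum_ia(X_i)(V_i-tU_i)\Big|\le\widehat T\Big\}.$$

**Theorem 2.** *For any inputs, Algorithm 1 is valid on $\mathcal M_0$. Moreover, with probability at least $1-\delta$, (4) holds at each level and $\operatorname{diam}\mathcal C\le4\widehat T/|\mathbb E[a(X)\pi(X)]|$.*

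The forest need not have balanced splits, small leaves or any particular subsample size. A poor choice of $a$ or $\tilde\pi$ lengthens the interval but does not invalidate it.

## 3. The Shortest Valid Confidence Set

We now compare Algorithm 1 with all valid procedures, one distribution at a time. Let $B(\varepsilon)=\{y\in[0,1]^d:|y-x|\le\varepsilon\}$. Moving $\tau(x)$ by $\varepsilon$ moves the left side of (1) by about $\varepsilon\pi$ on $B(\varepsilon)$.

This shift can escape detection in two ways. It can be smaller than the noise. It can also be cancelled on average by joint oscillations of $\tau$ and $\pi$ at a scale $2^{-j}$. In the second case $\tau$ oscillates by at most about $2^{-j}$, so $\pi$ must oscillate by about $2^j\varepsilon\pi$. That amount must be bounded, and it must be invisible to pairs of observations. These costs are measured by the norms
$$\|h\|_{(0)}=\sqrt n\,\|h\|,\qquad \|h\|_{(j)}=2^j\sqrt n\,\Big(\sum_{c\in\mathcal D_j}\|h1_c\|^4\Big)^{1/4}\quad(j\ge1).$$

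**Definition.** A number $\varepsilon\in(0,1]$ is *concealable* if $B(\varepsilon)$ has a measurable partition $A_0,\dots,A_J$ such that
$$\|\varepsilon\pi1_{A_j}\|_{(j)}\le1\ \text{ for all } j\ge0,\qquad \varepsilon|\pi|\le2^{-j}\text{ on }A_j\ \text{ for all } j\ge1 .$$
Let $r_n(\pi)$ be the supremum of the concealable numbers.

Call $(P,\tau)\in\mathcal M_0$ *interior* if $|\tau|\le1/2$, if $\tau$ is $1/2$-Lipschitz, and if the covariance matrix of $(W,Y)$ given $X$ and $Z=1$ has eigenvalues at least $\eta$. No smoothness of $\pi$ is required.

**Theorem 3.** *For every interior $(P,\tau)$,*
$$r_n(\pi)(\log n)^{-5/2}\ \lesssim\ \inf_{\mathcal C\text{ valid on }\mathcal M_0}\operatorname{len}_P(\mathcal C)\ \lesssim\ r_n(\pi)(\log n)^{5/2}.$$
*The upper bound is attained by Algorithm 1 with $\tilde\pi=\pi$ and a choice of $(a,K)$ that depends on $\pi$.*

Thus a single weighted moment equation, with a bias bound computed from pairs, is nearly as good as any valid method. The proof is by duality: if $\varepsilon$ is not concealable, a separating hyperplane supplies the weights.

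The interval in Theorem 3 is valid everywhere, but it is tuned to one $\pi$. We consider next what can be achieved when the weights must be learned.

## 4. Learning the Weights

We use the leave-one-out first stage in each cell as the weight, and search over window and cell sizes. Let $D_b$ be the dyadic cube of side $b$ that contains $x$. The side lengths $b,v,u,\ell$ below range over powers of two in $[2^{-J},1]$. For $u\le b$, define
$$\widehat M_{b,u}(A,A')=\frac{(bu)^{-d}}{n(n-1)}\sum_{i\ne i'}A_iA'_{i'}\,1\{X_i,X_{i'}\text{ lie in the same dyadic cube of side }u\text{ in }D_b\}.$$

> **Algorithm 2** (Data-driven interval). Set $z^2=2(J+1)^2/\delta$ and $\nu_{b,u}=\sigma(bu)^{-d/2}$.
>
> 1. For $u\le b$, compute $\bar\pi_{b,u}=(2\widehat M_{b,u}(U,U)+4z^2\nu_{b,u})_+^{1/2}$.
> 2. For $v\le b$, compute
> $$\widehat H_{b,v}=b\,\bar\pi_{b,v}+\min_{\ell\le v}\Big\{2\sum_{\ell\le u\le v}u\,\bar\pi_{b,u}+\bar f\ell^{1+\beta}\Big\},$$
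> $$\widehat T_{b,v}=\bar\pi_{b,v}\widehat H_{b,v}+z\sqrt{\sigma b^{-d}}\,(\bar\pi_{b,v}+\widehat H_{b,v})+z\nu_{b,v}.$$
> 3. Output $\{t\in[-1,1]:|\widehat M_{b,v}(U,V-tU)|\le\widehat T_{b,v}\text{ for all }v\le b\}$.

The output is an interval, and each statistic is computed from cell sums.

We index the difficulty of the problem by a strength $\kappa>0$ and a dyadic scale $w\le1$. Let $\mathcal P(\kappa,w)$ consist of the pairs in $\mathcal M_\beta$ for which

- $|\pi|\le3\kappa$;
- the average of $|\pi|$ over every dyadic cube containing $x$ is at least $\kappa$;
- on each dyadic cube of side $w$, either $\pi\ge0$ or $\pi\le0$.

Every such class contains the *homogeneous law* $P_\kappa$, provided $\kappa$ is small. Under $P_\kappa$, the features are uniform, $\mathbb P[W=1\mid X,Z=0]=1/2$, $\pi\equiv\kappa$, $\tau\equiv0$, and $Y$ is an independent random sign.

With $m=(d+4\beta)/(1+\beta)$, define
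$$\varepsilon_1=(n\kappa^2)^{-\frac1{d+2}},\qquad\varepsilon_2=(n^2\kappa^4w^d)^{-\frac1{d+2}},\qquad\varepsilon_3=(n^2\kappa^m)^{-\frac1{d+m}},$$
and let $\rho_n(\kappa,w)=\min\{1,\varepsilon_1+\varepsilon_2+\varepsilon_3\}$.

**Theorem 4.** *Algorithm 2 is valid on $\mathcal M_\beta$. There is a constant $\kappa_0>0$ such that the following hold whenever $\kappa\le\kappa_0w^\beta$.*

*(a) Algorithm 2, which uses neither $\kappa$ nor $w$, has length $\lesssim\rho_n(\kappa,w)\log^2n$ throughout $\mathcal P(\kappa,w)$.*

*(b) Every $\mathcal C$ that is valid on $\mathcal M_\beta$ satisfies*
$$\sup_{\mathcal P(\kappa,w)}\operatorname{len}_P(\mathcal C)\gtrsim\rho_n(\kappa,w),\qquad\operatorname{len}_{P_\kappa}(\mathcal C)\gtrsim\min\{1,\varepsilon_1+\varepsilon_3\}.$$

*(c) The smallest error that an estimator of $\tau(x)$ can guarantee with probability $1-\delta$ throughout $\mathcal P(\kappa,w)$ is of order $\min\{1,\varepsilon_1+\varepsilon_2\}$.*

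The three terms have different sources. The first is the usual nonparametric rate at sample size $n\kappa^2$. The second is the cost of learning the sign of the first stage. The third is the cost of verifying that the first stage has no hidden oscillations, and it affects only inference.

The functional $r_n(\pi)$ depends only on $|\pi|$, whereas $\varepsilon_2$ depends on how often the sign changes. This is why Theorem 3 needs inputs that depend on $\pi$.

## 5. Application: The Price of Robustness

**Corollary 5.** *Let $\kappa=n^{-\alpha}$ with $0<\alpha<1/2$. Let $L_n$ be the infimum of the lengths at $P_\kappa$ of sets that are valid on $\mathcal M_\beta$.*

*(a) If $d\le4$, then $\varepsilon_1\lesssim L_n\lesssim\varepsilon_1\log^2n$.*

*(b) If $d>4$, put $\alpha_*=(d+4-m)/\{d(m-2)\}$. Then $\alpha_*<2/m<1/2$. For $\alpha>\alpha_*$, the ratio $L_n/\varepsilon_1$ grows at least as a positive power of $n$. For $\alpha\ge2/m$, $L_n$ does not tend to zero.*

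*(c) Any sequence of sets whose diameter under $P_\kappa$ is $o_P(\rho_n(\kappa,1))$ has worst-case coverage over $\mathcal M_\beta$ tending to zero.*

*(d) If coverage is required only for pairs with $\pi\ge0$, a procedure that does not use $\kappa$ has length $\lesssim\varepsilon_1\log^2n$ at $P_\kappa$, in every dimension.*

With ten features and a Lipschitz first stage, robustness starts to cost a power of $n$ once $\kappa$ falls below $n^{-0.14}$. Valid sets stop shrinking at $\kappa=n^{-2/7}$.

Part (c) applies to Wald and Anderson–Rubin intervals built from any forest. When $d>4$ and $\alpha>\alpha_*$, tuning them to the estimation rate destroys their worst-case coverage, even with logarithmic undersmoothing. Part (d) shows that knowing the sign of the first stage can be very valuable for inference, although (1) does not need it for identification.

The same effect appears at a fixed smooth distribution whose first stage crosses zero at the test point.

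**Example 1** (A vanishing first stage). Let $\beta=0$, and modify the homogeneous law so that $\pi(y)=\kappa_0(y_1-x_1)$. Up to logarithmic factors, the shortest valid length is $n^{-1/(d+4)}+n^{-2/(3d)}$, and Algorithm 2 attains it. The second term dominates when $d>8$.

## 6. Discussion

With weak instruments, the bias of a forest depends on features of the first stage that a point estimate does not reveal. Pairs of observations within nodes recover enough of this information for nearly optimal inference.

Our results concern rates. The constants come from Chebyshev's inequality and are conservative. We use a known Lipschitz constant, as is usual for uniformly valid pointwise inference (Low, 1997). The forest in Algorithm 1 must be grown on a separate sample, which is stronger than tree-by-tree honesty, and we do not show that gradient-based splitting finds the optimal weights. Unknown instrument propensities, and effects that depend on an unknown subset of the features, remain open.

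## Appendix A: Proof of Main Results

The technical lemmas used here are proved in Appendix B. We write $R=V-\tau(x)U$, so that $|R|\le2$, and $\mathrm{TV}$ for total variation distance.

### A.1 Tools for Lower Bounds

We use the following standard reduction. Suppose that two mixtures of $n$-sample laws from the model are within $1/8$ in total variation. Suppose also that $\tau(x)\le t$ under the first and $\tau(x)\ge t+s$ under the second. Under the first mixture, a valid set then meets both half-lines with probability at least $1-2\delta-1/8>1/2$. Its length is therefore at least $s$ at some component of that mixture.

Let $(P,\tau)$ be interior, and let $\mu(X)$ and $\Sigma(X)$ be the mean and covariance of $(W,Y)^\top$ given $X$ and $Z=1$. For $\zeta:[0,1]^d\to\mathbb R^2$, define $P[\zeta]$ by
$$\frac{dP[\zeta]}{dP}=1+\frac{Z\,\zeta(X)^\top\Sigma(X)^{-1}\{(W,Y)^\top-\mu(X)\}}{e(X)(1-e(X))}.\tag{5}$$
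If $\sup|\zeta|$ is below a constant $c_0$, this ratio lies in $[1/2,3/2]$. The law of $(X,Z)$ is unchanged, and $\mathbb E[(U,V)\mid X]$ increases by $\zeta(X)$.

For a cube $c$, let $3c$ and $5c$ be its concentric dilates. Split the dyadic cubes of side $2^{-j}$ in $\mathbb R^d$ into $5^d$ *families* according to their indices modulo 5. Within a family, the cubes $5c$ have disjoint interiors.

Fix $\varepsilon\le1$ and families numbered $k=1,\dots,F$, where $F=0$ is allowed. Their sides $\ell_k=2^{-j_k}$ must be nonincreasing, with $\sum_k\ell_k\le\varepsilon/2$. Let $\psi_k\ge0$ be supported on the cubes $3c$ of family $k$, and suppose that $\psi_0:=1-\sum_{k\ge1}\psi_k\ge0$.

With independent uniform signs $\xi_c$, put
$$g(y)=(\varepsilon-|y-x|)_+,\qquad g_k=\min(\ell_k,g),\qquad s_k(y)=\sum_{c\text{ in family }k}\xi_c\Big(1-\frac{\operatorname{dist}(y,3c)}{\ell_k}\Big)_+,$$
$$G_k=g+\sum_{1\le l\le k}g_ls_l,\qquad Q_k=G_{k-1}/g_k.$$
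Where $g=0$, set $Q_k=1+\sum_{l<k}s_l$. For a number $\Lambda$, the random alternative is
$$\tau'=\tau+G_F/\Lambda,\qquad\pi'=\pi\Big(1-\sum_{k\ge1}\psi_ks_kQ_k\Big),\qquad P'=P[(\pi'-\pi,\ \pi'\tau'-\pi\tau)].\tag{6}$$

**Lemma 6.** *There are constants $c_1,C$ with the following property. Suppose that $\Lambda\ge C(F+1)$ and $\sum_{k\ge1}\varepsilon|\pi|\psi_k/\ell_k\le c_1$ everywhere. Then, for all signs, $(P',\tau')\in\mathcal M_0$ and*
$$\frac{\varepsilon}{2\Lambda}\le\tau'(x)-\tau(x)\le\frac{3\varepsilon}{2\Lambda}.$$
*Moreover,*
$$\mathrm{TV}\big(\mathbb E_\xi(P')^n,P^n\big)\lesssim\|\varepsilon\pi\psi_01_{B(\varepsilon)}\|_{(0)}+F\Big(\sum_{k=1}^F\|\varepsilon\pi\psi_k\|_{(j_k)}\Big)^2.\tag{7}$$

### Proof of Theorem 2

The mean $\mathbb E[aR]$ equals (2). Write $\pi=\tilde\pi+(\pi-\tilde\pi)$. The first part contributes at most $\bar f\int|a\tilde\pi|\,|y-x|\,dy$.

For the second part, let $c_j$ be the cube of $\mathcal D_j$ containing $y$. Since $x_{c_0}=x$,
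$$\tau(y)-\tau(x)=\sum_{j=1}^K\{\tau(x_{c_j})-\tau(x_{c_{j-1}})\}+\{\tau(y)-\tau(x_{c_K})\}.\tag{8}$$
The last term contributes at most $\bar f2^{-K}\int|a|$. The $j$th term is constant on each $c\in\mathcal D_j$, and is at most $\omega_c$ in absolute value there. By Cauchy–Schwarz, it contributes at most
$$\sum_cv_c\,\big|\mathbb E[\phi_c(U-\tilde\pi)]\big|\le\Big(\sum_c\frac{v_c^2}{\lambda_c}\Big)^{1/2}S_j^{1/2}=N_jS_j^{1/2},\qquad S_j:=\mathbb E\widehat S_j.$$
Hence $|\mathbb E[aR]|\le\widehat H$ whenever (4) holds at all $K$ levels.

By Chebyshev's inequality, the sample mean of $aR$ is within $z\sqrt\sigma\|a\|$ of its expectation with probability at least $1-z^{-2}$. The same holds for $aU$ with the bound $z\sqrt\sigma\|a\|/2$. All $K+2$ events hold together with probability at least $1-\delta$, and then $\tau(x)\in\mathcal C$.

If $|\mathbb E[a\pi]|<\widehat T$, the diameter bound is trivial. Otherwise, on the same event, the sample mean of $aU$ has absolute value at least $|\mathbb E[a\pi]|/2$. The bound then follows from the definition of $\mathcal C$. ∎

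### Proof of Theorem 3

*Lower bound.* Choose a concealable $r\ge r_n(\pi)/2$, with partition $(A_j)$. Set $\varepsilon=\theta r$, where $\theta=c_2J^{-3/2}$ for a small constant $c_2$.

Use all $5^d$ families at each level $1\le j\le J$ for which $2^{-j}\le\varepsilon/(4\cdot5^d)$. Then $F\lesssim J$ and $\sum\ell_k\le\varepsilon/2$. Let $\psi_k$ be the indicator of the part of $A_{j_k}\cap B(\varepsilon)$ that is covered by cubes of family $k$. These sets are disjoint, so $\sum_k\varepsilon|\pi|\psi_k/\ell_k\le\theta$. Also, $\|\varepsilon\pi\psi_k\|_{(j_k)}\le\theta$.

At a level $j\ge1$ that is not used, $B(\varepsilon)$ meets $O(1)$ cubes. Therefore
$$\|\varepsilon\pi1_{A_j\cap B(\varepsilon)}\|_{(0)}\lesssim2^{-j}\|\varepsilon\pi1_{A_j}\|_{(j)}\le2^{-j}\theta .$$
Adding the contribution of $A_0$, the first term of (7) is $O(\theta)$. The second is $O(J^3\theta^2)$. For small $c_2$ the total variation distance is at most $1/8$. With $\Lambda\asymp J$, the separation is $\varepsilon/(2\Lambda)\gtrsim r_n(\pi)J^{-5/2}$.

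*Upper bound.* If $r_n(\pi)\ge1/2$, there is nothing to prove. Otherwise $\varepsilon=2r_n(\pi)$ is not concealable. Put
$$h=\varepsilon\pi1_{B(\varepsilon)},\qquad t=\frac1{2J(J+1)},\qquad I_k=\{2^{-k-1}<|h|\le2^{-k}\}\quad(1\le k\le J),$$
and let $\mathcal K_k=\{\sum_{j=0}^kh_j:\|h_j\|_{(j)}\le t\text{ for all }j\}$.

We claim that $h1_{I_k}\notin\mathcal K_k$ for some $k$. Suppose instead that each $h1_{I_k}$ has such a decomposition. Assign each $y\in I_k$ to the set $A_j$, $j\le k$, for which $|h_j(y)|$ is largest. Then $|h|\le2^{-j}$ on $A_j$, and
$$\|h1_{A_j}\|_{(j)}\le J(J+1)t=1/2 .$$
On the rest of $B(\varepsilon)$ we have $|h|\le2^{-J-1}$. Adding this set to $A_0$ increases $\|h1_{A_0}\|_{(0)}$ by at most $1/2$. So $\varepsilon$ is concealable, which is a contradiction.

Fix $k$ as in the claim. Each norm $\|\cdot\|_{(j)}$ is equivalent to the $L^2$ norm, so $\mathcal K_k$ is convex and weakly compact. By the separation theorem, there is $a\in L^2$ with
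$$\int ah1_{I_k}>t\sum_{j=0}^k\|a\|_{(j)}^*,\tag{9}$$
where the dual norms are
$$\|a\|^*_{(0)}=\frac{\|a\|}{\sqrt n},\qquad\|a\|_{(j)}^*=\frac{2^{-j}}{\sqrt n}\Big(\sum_{c\in\mathcal D_j}\|a1_c\|^{4/3}\Big)^{3/4}.$$
Replace $a$ by $|a|\operatorname{sign}(\pi)1_{I_k}$, which preserves (9).

Run Algorithm 1 with this $a$, with $\tilde\pi=\pi$ and with $K=k$. Then $S_j=0$ and $N_j\le\sqrt n\|a\|^*_{(j)}$. On the event of Theorem 2, (4) and (9) give
$$\widehat T\lesssim z\sum_{j=0}^k\|a\|^*_{(j)}+\varepsilon\int|a\pi|+2^{-k}\int|a|\le\Big(\frac zt+3\Big)\int ah .$$
Finally, $\mathbb E[a\pi]\ge\int ah/(\bar f\varepsilon)$. Hence $\operatorname{diam}\mathcal C\lesssim\varepsilon z/t\lesssim\varepsilon J^{5/2}$. ∎

### Proof of Theorem 4

*Coverage.* Let $M_{b,u}=\mathbb E\widehat M_{b,u}$, and define the seminorm
$$[A]_{b,u}=M_{b,u}(A,A)^{1/2}=\Big((bu)^{-d}\sum_{c}\mathbb E[A1_c]^2\Big)^{1/2},$$
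where the sum is over cubes of side $u$ in $D_b$. Apply Lemma 1 with $\phi_c=u^{-d/2}1_c$ and $\lambda_c=(u/b)^{d/2}$, for which $\widehat M_{b,u}=(bu)^{-d/2}\widehat S$. By Chebyshev's inequality and a union bound, the following hold for all $u\le b$ with probability at least $1-\delta$:
$$[U]_{b,u}^2\le2\widehat M_{b,u}(U,U)+4z^2\nu_{b,u}\le3[U]_{b,u}^2+8z^2\nu_{b,u},\tag{10}$$
$$|\widehat M_{b,u}(U,R)|\le[U]_{b,u}[R]_{b,u}+z\sqrt{\sigma b^{-d}}\,([U]_{b,u}+[R]_{b,u})+z\nu_{b,u}.\tag{11}$$
It suffices to show that (10) implies $[R]_{b,v}\le\widehat H_{b,v}$.

Fix $\ell\le v$ and a cube $c\subset D_b$ of side $v$. Expand $\tau(y)-\tau(x_c)$ as in (8), from side $v$ down to side $\ell$. On each cube of side $\ell$, write $\pi$ as its $P$-average plus a remainder, which is at most $\ell^\beta$ in absolute value. This gives
$$|\mathbb E[R1_c]|\le b\,|\mathbb E[U1_c]|+2\sum_{\ell\le u\le v}u\sum_{c'\subseteq c\text{ of side }u}|\mathbb E[U1_{c'}]|+\bar fv^d\ell^{1+\beta}.$$
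Apply Minkowski's inequality over $c$, and Cauchy–Schwarz to each inner sum. We obtain
$$[R]_{b,v}\le b[U]_{b,v}+2\sum_{\ell\le u\le v}u[U]_{b,u}+\bar f\ell^{1+\beta}.$$
By (10), $[U]_{b,u}\le\bar\pi_{b,u}$, and coverage follows.

*Part (a).* We use the following length bound.

**Lemma 7.** *Suppose that, for some $\kappa\le1$ and dyadic $2^{-J}\le v\le b\le1$, we have $[U]_{b,v}\gtrsim\kappa$, $|\pi|\lesssim\kappa$ on $D_b$, and*
$$n\kappa^2b^{d+2}\gtrsim1,\qquad n^2\kappa^4v^db^{d+2}\gtrsim1,\qquad n^2\kappa^mb^{d+m}\gtrsim1.\tag{12}$$
*Then, on the event (10), the output of Algorithm 2 has diameter $\lesssim b\log^2n$.*

We may assume that $\rho_n<1/2$. Take a dyadic $b\in[\rho_n,2\rho_n)$ and $v=\min(b,w)$. Since $\varepsilon_2<1$ and $b\ge\varepsilon_1$, we have $v\ge n^{-2}$.

The first and third conditions in (12) follow from $b\ge\varepsilon_1$ and $b\ge\varepsilon_3$. The second follows from $b\ge\varepsilon_2$ if $v=w$, and from the first condition if $v=b$. Because $\pi$ has one sign on each cube of side $v$, Cauchy–Schwarz gives
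$$[U]_{b,v}\ge b^{-d}\,\mathbb E[|\pi|1_{D_b}]\ge\kappa/\bar f .$$
Lemma 7 now proves (a).

*Part (b), the terms $\varepsilon_1$ and $\varepsilon_3$.* For small $\kappa_0$, the law $P_\kappa$ is interior. We apply Lemma 6 to it with $\Lambda=C(5^d+1)$. We show that, for every sufficiently small $\theta$ and every
$$\varepsilon\le\theta\min\{1,\max(\varepsilon_1,\varepsilon_3)\},$$
the alternatives can be chosen in $\mathcal M_\beta$ with
$$\mathrm{TV}\big(\mathbb E_\xi(P')^n,P_\kappa^n\big)\lesssim\sqrt\theta.\tag{13}$$

With $F=0$, the first stage is unchanged and (7) is $O((n\kappa^2\varepsilon^{d+2})^{1/2})$. This settles the case $\varepsilon\le\theta\varepsilon_1$.

Suppose that $\varepsilon\le\theta\varepsilon_3$. Let $\ell$ be the smallest power of two with $\ell^{1+\beta}\ge C_1\kappa\varepsilon$, where $C_1$ is a large constant chosen before $\theta$. Then $\ell\lesssim1$ and
$$\Xi:=n^2\varepsilon^d\ell^{d+4\beta}\lesssim\theta^{d+m}\le\theta^2.$$
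If $\ell>\varepsilon/(2\cdot5^d)$, then $(n\kappa^2\varepsilon^{d+2})^2=n^2\varepsilon^{2d}(\kappa\varepsilon)^4\lesssim\Xi$, and $F=0$ again gives (13).

Otherwise, use the $5^d$ families of side $\ell$. Take the partition of unity by tensor-product tent functions centered at these cubes. Let $\psi_k$ be the sum of the tents in family $k$ whose supports meet $B(\varepsilon)$. Then $\psi_0=0$ on $B(\varepsilon)$, and
$$\|\varepsilon\kappa\psi_k\|^4_{(j_k)}\lesssim(\varepsilon/\ell)^d\,\{n\ell^d(\kappa\varepsilon/\ell)^2\}^2\lesssim\Xi .$$
The pointwise condition of Lemma 6 holds because $\kappa\varepsilon/\ell\le\ell^\beta/C_1$. This gives (13).

It remains to check Assumption 3. Here $Q_k=\max(1,g/\ell)+\sum_{l<k}s_l$. Thus $\pi'-\kappa$ is $O(\ell^\beta/C_1)$ and has Lipschitz constant $O(\ell^{\beta-1}/C_1)$. The assumption follows for large $C_1$. This proves the bound at $P_\kappa$.

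*Part (b), the term $\varepsilon_2$.* We may assume that $n\kappa^2w^d\le1$, since otherwise $\varepsilon_2\le\varepsilon_1$. For each cube $c$ of side $w$, choose an $O(1/w)$-Lipschitz function $\chi_c$ with values in $[0,1]$ that vanishes outside $c$ and has average at least $1/2$ on $c$. Put
$$\pi_\xi(y)=\kappa\,\big(1-\operatorname{dist}(y,D_w)/w\big)_++2\kappa\sum_c\xi_c\chi_c(y).$$
Here $\xi_c=1$ for the at most $3^d$ cubes that touch $D_w$, and the other signs are independent and uniform.

Let $\varepsilon=\theta\min(1,\varepsilon_2)$, and let $P_0$ be the homogeneous law with $\kappa=0$. We compare $P_0[(\pi_\xi,0)]$, for which $\tau=0$, with $P_0[(\pi_\xi,\pi_\xi g)]$, for which $\tau=g$. Both belong to $\mathcal P(\kappa,w)$ when $\kappa\le\kappa_0w^\beta$.

We bound the Kullback–Leibler divergence of the second mixture from the first. Given all $(X_i,Z_i)$, it is a sum over cubes. The cubes with fixed signs contribute $O(n\kappa^2w^d\varepsilon^2)=O(\varepsilon^2)$ in expectation.

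Consider a cube with a random sign $\xi$ that contains $n_c$ observations with $Z_i=1$. Write $o_i=2W_i-1$. Relative to the uniform law on $\{\pm1\}^2$, the pair $(o_i,Y_i)$ has density $1+\xi(p_io_i+q_iY_i)$, where $|p_i|\lesssim\kappa$. Under the first mixture $q_i=0$, and under the second $|q_i|\lesssim\kappa\varepsilon$.

If $n_c\le1$, the two mixtures coincide on this cube. In general, they give the same law to $o=(o_i)$. Given $o$ and $\xi$, the $Y_i$ are independent with means $q_i(\xi-p_io_i)/(1-p_i^2)$.

Let $\xi,\xi'$ be independent draws from the posterior given $o$, and let $\bar\xi$ be its mean. Since $\mathrm{KL}\le\log(1+\chi^2)$, the divergence conditional on $o$ is at most
$$\log\mathbb E_{\xi,\xi'}\exp\Big\{\sum_i\frac{q_i^2(\xi-p_io_i)(\xi'-p_io_i)}{(1-p_i^2)^2}\Big\}\lesssim n_c\kappa^2\varepsilon^2(\bar\xi^2+\kappa^2)+(n_c\kappa^2\varepsilon^2)^2,$$
by Hoeffding's lemma. By Pinsker's inequality, $\mathbb E\bar\xi^2$ is at most twice the mutual information of $\xi$ and $o$, and hence at most $2\sum p_i^2\lesssim n_c\kappa^2$. The cube therefore contributes $O(n_c(n_c-1)\kappa^4\varepsilon^2)$.

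We have $\mathbb E[n_c(n_c-1)]\le n^2w^{2d}$, and only $O(1+(\varepsilon/w)^d)$ cubes meet $B(\varepsilon)$. The total divergence is thus
$$O(\varepsilon^2+n^2\kappa^4w^d\varepsilon^{d+2})=O(\theta^2).$$
Pinsker's inequality and a small choice of $\theta$ complete (b).

*Part (c).* In the constructions for $\varepsilon_1$ and $\varepsilon_2$, both hypotheses lie in $\mathcal P(\kappa,w)$. They therefore give the lower bound for estimation.

For the upper bound, we may assume that $\varepsilon_1+\varepsilon_2$ is small. Take a dyadic $b\asymp\varepsilon_1+\varepsilon_2$ and $v=\min(b,w)$, and set $\hat\tau=\widehat M_{b,v}(U,V)/\widehat M_{b,v}(U,U)$. On this class,
$$[U]_{b,v}\asymp\kappa,\qquad[R]_{b,v}\le3\bar f\kappa b,\qquad\sigma b^{-d}\lesssim\kappa^2b^2,\qquad\nu_{b,v}\lesssim\kappa^2b .$$
Use (10) and (11) for the single pair $(b,v)$, with $z^2=2/\delta$. They give $\widehat M_{b,v}(U,U)\gtrsim\kappa^2$ and $|\widehat M_{b,v}(U,R)|\lesssim\kappa^2b$. Hence $|\hat\tau-\tau(x)|\lesssim b$. ∎

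### Proof of Corollary 5

For $w=1$ we have $\varepsilon_2=\varepsilon_1^2$. By Theorem 4, $L_n$ is therefore of order $\min\{1,\varepsilon_1+\varepsilon_3\}$, up to a factor $\log^2n$.

Comparing exponents shows that $\varepsilon_3\gg\varepsilon_1$ exactly when $\alpha d(m-2)>d+4-m$. Some $\alpha\in(0,1/2)$ satisfies this inequality exactly when $m>4$, that is, when $d>4$. Also, $\varepsilon_3\ge1$ exactly when $\alpha\ge2/m$. This proves (a) and (b).

For (c), fix an integer $N$ and a small $\theta$. Apply (13) with $\varepsilon=4^{-i}\theta\min\{1,\max(\varepsilon_1,\varepsilon_3)\}$ for $i=1,\dots,N$. The corresponding ranges of $\tau'(x)$ are separated by a constant multiple of $\rho_n(\kappa,1)$. Under $P_\kappa$, the confidence set meets at most one of them with probability tending to one. Its coverage under one of the mixtures is thus at most $1/N+O(\sqrt\theta)+o(1)$. Since $N$ and $\theta$ are arbitrary, (c) follows.

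For (d), $\pi\ge0$ implies $[R]_{b,b}\le b[U]_{b,b}$. Run Algorithm 2 with only $v=b$, and with $\widehat H_{b,b}=b\bar\pi_{b,b}$. Coverage follows from (10) and (11). The proof of Lemma 7 then needs only the first condition in (12), which holds for $b\asymp\varepsilon_1$. ∎

### Proof for Example 1

On $B(\varepsilon)$ we have $|\pi|\le\varepsilon$. Taking $A_0=B(\varepsilon)$ shows that $r_n\gtrsim n^{-1/(d+4)}$. Taking $A_j=B(\varepsilon)$ with $2^{-j}\in[\varepsilon^2,2\varepsilon^2)$ gives $\|\varepsilon\pi1_{A_j}\|_{(j)}^4\lesssim n^2\varepsilon^{3d}$, so $r_n\gtrsim n^{-2/(3d)}$. Theorem 3 gives the lower bound.

For the upper bound, apply Lemma 7 with $b\asymp n^{-1/(d+4)}+n^{-2/(3d)}$, $v=b/2$ and $\kappa=b$. The averages of $\pi$ over the two halves of $D_b$ in the first coordinate differ by $\kappa_0b/2$, so $[U]_{b,v}\gtrsim b$. The conditions in (12) hold with $m=d$. ∎

## Appendix B: Technical Results

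### Proof of Lemma 1

After symmetrization, $\widehat S$ is a U-statistic of order two. Its variance is at most $4\gamma_1/n+4\gamma_2/n^2$. Here $\gamma_2$ is the second moment of the kernel, and $\gamma_1$ is the second moment of its conditional mean given one observation.

The $\phi_c$ have disjoint supports and $\mathbb E\phi_c^2\le\bar f$. Hence $\gamma_2\le16\bar f^2$ and
$$\gamma_1\le2\bar f\sum_c\lambda_c^2\big(\mathbb E[\phi_cA]^2+\mathbb E[\phi_cA']^2\big).$$
This gives (3). When $A=A'$, Chebyshev's inequality shows that, with probability at least $1-z^{-2}$,
$$|\widehat S-S|\le z\sqrt{2\sigma S}+z\sigma\le S/2+2z^2\sigma .$$
Rearranging gives (4). ∎

### Proof of Lemma 6

*The alternatives.* Each $g_ks_k$ is 3-Lipschitz, is bounded by $\ell_k$, and vanishes outside $B(\varepsilon)$. Hence $|G_k|\le3\varepsilon/2$ and $G_F(x)\ge\varepsilon/2$. For large $C$, the function $\tau'$ is 1-Lipschitz and bounded by 1.

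Where $g>0$, we have $g/g_k\le\varepsilon/\ell_k$, and $g_l/g_k\le\ell_l/\ell_k$ for $l<k$. Together with the definition of $Q_k$ where $g=0$, this gives $|Q_k|\le2\varepsilon/\ell_k$ everywhere.

With sums over $l\ge1$, define
$$\Delta_k=-\pi\sum_{l\le k}\psi_ls_lQ_l,\qquad\Gamma_k=\pi G_k\sum_{l\le k}\psi_l(1-s_lQ_l),\qquad\zeta_k=(\Delta_k,\ \tau\Delta_k+\Gamma_k/\Lambda).$$
Then $\zeta_0=0$ and, by (6),
$$P'=P\big[\zeta_F+(0,\ \pi\psi_0G_F/\Lambda)\big].$$
Put $H_k=\sum_{l\le k}\varepsilon|\pi|\psi_l/\ell_l$. Then $|\zeta_k|\lesssim H_k\le c_1$. For small $c_1$ and large $C$, all these perturbations are bounded by $c_0$. In particular, $(P',\tau')\in\mathcal M_0$.

*The increments.* We have $G_k=g_k(Q_k+s_k)$, and $s_k^2=1$ wherever $\psi_k\ne0$. At such points, $G_k(1-s_kQ_k)=g_ks_k(1-Q_k^2)$. It follows that
$$\Delta_k-\Delta_{k-1}=-s_k\,\pi\psi_kQ_k,$$
$$\Gamma_k-\Gamma_{k-1}=s_k\,\pi g_k\Big\{\sum_{l<k}\psi_l(1-s_lQ_l)+\psi_k(1-Q_k^2)\Big\}.$$
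Note that $g_kQ_k^2=|G_{k-1}Q_k|\lesssim\varepsilon/\ell_k$. We can therefore write
$$\zeta_k=\zeta_{k-1}+\sum_{c\text{ in family }k}\xi_cu_c,\qquad|u_c|\lesssim H_k1_{5c},$$
where the $u_c$ have disjoint supports and depend only on the signs of earlier families.

*Removing one family at a time.* Condition on the earlier signs. Since (5) is affine in $\zeta$, the $\chi^2$ divergence of $\mathbb E\,P[\zeta_k]^n$ from $P[\zeta_{k-1}]^n$ satisfies
$$1+\chi^2=\mathbb E_{\xi,\xi'}\Big(1+\sum_c\xi_c\xi'_ct_c\Big)^n\le\exp\Big(\frac{n^2}2\sum_ct_c^2\Big),$$
for numbers $0\le t_c\lesssim\|u_c\|^2$. The total variation distance is thus $O\big(n(\sum_c\|H_k1_{5c}\|^4)^{1/2}\big)$.

For $l\le k$, each cube $5c$ overlaps at most $5^d$ cubes of $\mathcal D_{j_l}$. The cubes $5c$ are disjoint, so for any $h$,
$$\sum_c\|h1_{5c}\|^4\le5^d\sum_{c'\in\mathcal D_{j_l}}\sum_c\|h1_{5c\cap c'}\|^4\le5^d\sum_{c'\in\mathcal D_{j_l}}\|h1_{c'}\|^4 .$$
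By Minkowski's inequality, the distance at step $k$ is $O\big((\sum_l\|\varepsilon\pi\psi_l\|_{(j_l)})^2\big)$. Averaging over the earlier signs and summing over $k$ bounds $\mathrm{TV}(\mathbb E_\xi P[\zeta_F]^n,P^n)$ by the second term of (7).

Finally, for every choice of signs, the Hellinger distance between $P'$ and $P[\zeta_F]$ is $O(\|\pi\psi_0G_F\|)$. The distance between their $n$-fold products is therefore bounded by the first term of (7). ∎

### Proof of Lemma 7

Recall that $z\asymp J$. We may assume that $z^2b$ is below a small constant, since otherwise the claim is trivial.

The first two conditions in (12) give $\sigma b^{-d}\lesssim\kappa^2b^2$ and $\nu_{b,v}\lesssim\kappa^2b$. Since $[U]_{b,u}\lesssim\kappa$ for every $u$, (10) implies
$$\widehat M_{b,v}(U,U)\gtrsim\kappa^2,\qquad\bar\pi_{b,v}\lesssim\kappa,\qquad\bar\pi_{b,u}\lesssim\kappa+z\sqrt{\nu_{b,u}}.$$

Let $\ell$ be the largest power of two not exceeding $\min\{v,(\kappa b)^{1/(1+\beta)}\}$. Because $\kappa b\gtrsim n^{-1/2}$, we have $\ell\ge2^{-J}$. We claim that $u^2\nu_{b,u}\lesssim\kappa^2b^2$ for $\ell\le u\le v$.

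The left side is monotone in $u$, so it suffices to check the endpoints. At $u=v$, the claim follows from $\nu_{b,v}\lesssim\kappa^2b$. If $\ell<v$, then $\ell^{1+\beta}\asymp\kappa b$. The claim at $u=\ell$ then reads $n^2b^d\ell^{d+4\beta}\gtrsim1$, which is the third condition in (12).

It follows that $\widehat H_{b,v}\lesssim zJ\kappa b\lesssim\kappa$, and hence $\widehat T_{b,v}\lesssim zJ\kappa^2b$. The diameter of the output is at most
$$2\widehat T_{b,v}\big/\widehat M_{b,v}(U,U)\lesssim zJb\lesssim b\log^2n.\qquad∎$$
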